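# The limits of dominated concentration for Gram eigenvalues in $\ell_p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The min–max formula defines the Gram eigenvalues of a sample in any Banach space. Consider $n$ independent vectors in the unit ball of $\ell_p$ whose largest eigenvalue has mean at most $L\in[1,n]$. We determine, up to absolute constants, how large the standard deviation of an eigenvalue can be. The answer is $\sqrt L+\min\{L,n^{1/p-1/2}\}$ for $1\le p\le2$, and $\sqrt L+\min\{L,p,\sqrt n\}$ for $2<p\le\infty$. Thus the order $\sqrt L$, stated by Maurer for Hilbert space, is valid uniformly in $n$ exactly when $2\le p<\infty$. A further example shows that for $4<p<\infty$ the largest eigenvalue in this bound cannot be replaced by the eigenvalue under study.

*Key words:* Concentration inequalities, random matrices, approximation numbers, lower bounds

## 1. Introduction

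Throughout, $B$ is a real Banach space with unit ball $\mathbb B$, and $\mathbf X=(X_1,\dots,X_n)$ has independent, separably valued components in $\mathbb B$. All functions are assumed measurable, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants. For $\mathbf x\in B^n$ define $T_{\mathbf x}:\ell_2^n\to B$ by $T_{\mathbf x}a=\sum a_ix_i$, and put

$$\lambda_d(\mathbf x)=\inf_{\operatorname{codim}W<d}\ \sup_{a\in W,\,|a|\le1}\|T_{\mathbf x}a\|^2=\inf_{\operatorname{rank}R<d}\|T_{\mathbf x}-R\|^2 .$$

These are the squared approximation numbers of $T_{\mathbf x}$ (Pietsch, 1974). In Hilbert space they are the eigenvalues of the Gram matrix, and we call them eigenvalues in general. We write $\lambda_{\max}=\lambda_1$.

For a bounded function $G$ on $\mathbb B^n$ let $DG(\mathbf x)=\sum_k(G(\mathbf x)-\inf_{y\in\mathbb B}G(\mathbf x_{y,k}))^2$, where $\mathbf x_{y,k}$ has $y$ in place of $x_k$. The following result goes back to Maurer (2006) and is inequality (8) of Maurer (2010).

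**Theorem 1.** *If $DG\le G$, then $\ln\mathbb Ee^{\beta G}\le\beta\,\mathbb EG/(1-\beta/2)$ for $0<\beta<2$.*

This applies to $\lambda_{\max}$ in every Banach space. Maurer (2010) introduced dominated concentration to pass from $\lambda_{\max}$ to the other eigenvalues. His Theorem 4 asserts that in Hilbert space, for all $d$ and $t>0$,

$$\Pr\{\pm(\lambda_d-\mathbb E\lambda_d)>t\}\le\exp\left(\frac{-t^2}{16\,\mathbb E\lambda_{\max}+6t}\right).\tag{1}$$

For comparison, bounded differences give fluctuations of order $\sqrt n$ (Shawe-Taylor et al, 2005). For matrices with independent entries, the eigenvalue bounds of Alon et al (2002) and Meckes (2004) lose factors $d$ and $\sqrt d$ respectively. Meckes also treats operator norms between $\ell_p$ spaces, which corresponds to $d=1$. In 2-smooth spaces, defined below, Guédon et al (2008) bound the uniform deviation of the form $u\mapsto\sum\langle u,X_i\rangle^2$ by a multiple of $\sqrt{\mathbb E\lambda_{\max}\ln n}$.

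The published proof of (1) has a gap. It rests on the inequality $D\lambda_d\le4\lambda_{\max}$ (Proposition 11 there), but orthonormal $x_1,\dots,x_n$ give $D\lambda_n=n$ and $\lambda_{\max}=1$. The test vector in that proof depends on $k$, so the final summation over $k$ is not justified. The general results of that paper are unaffected, and we do not use (1).

Neither side of (1) involves an inner product. We ask in which spaces $\lambda_{\max}$ controls the fluctuations of every eigenvalue, and whether it can be replaced by $\lambda_d$. Let $\sigma_n(B,L)$ be the supremum of $\sqrt{\operatorname{Var}\lambda_d}$ over all $d$ and all $\mathbf X$ with $\mathbb E\lambda_{\max}\le L$. Our main result evaluates it for $\ell_p$.

**Theorem 2.** *Let $1\le p\le\infty$ and $1\le L\le n$. Put $\kappa=n^{1/p-1/2}$ if $p\le2$, and $\kappa=\min\{p,\sqrt n\}$ if $p>2$. Then*

$$c\left(\sqrt L+\min\{L,\kappa\}\right)\le\sigma_n(\ell_p,L)\le C\left(\sqrt L+\min\{L,\kappa\}\right).$$

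*The lower bound holds even for identically distributed vectors.*

For $p<2$ or $p=\infty$, and large $n$, an eigenvalue can therefore fluctuate by a constant fraction of $L$. In $\ell_1$ the bounded difference estimate is already of the right order when $L=\sqrt n$.

For $2\le p<\infty$ the variance is at most a multiple of $L$, and one may hope to replace $L$ by $\mathbb E\lambda_d$. This fails when $p>4$.

**Theorem 3.** *Let $4<p<\infty$ and $\theta=(p-4)/(p-2)$. Let $n\ge2$ be a power of two, $L=n^{1-2/p}$ and $d=n/2+1$. There are $n$ independent vectors in the unit ball of $\ell_p^n$ with $\lambda_{\max}\le L$ and*

$$\Pr\{\lambda_d=0\}\ge1/2,\qquad\Pr\{\lambda_d\ge L^{\theta/2}/6\}\ge1/4 .$$

*Consequently no inequality $\operatorname{Var}\lambda_d\le C_p\left(1+\mathbb E\lambda_d+(\mathbb E\lambda_{\max})^{\vartheta}\right)$ with $0\le\vartheta<\theta$ holds for all $n$, $d$ and $\mathbf X$ in $\ell_p$.*

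As $p\to\infty$ the necessary exponent $\theta$ tends to the exponent $1$ of (1).

The upper bound in Theorem 2 comes from a general inequality. For $K\ge1$ and $\epsilon\ge0$ call $B$ *$(K,\epsilon)$-smooth* if, for all $y,z\in B$,

$$\|z+y\|^2+\|z-y\|^2\le2\|z\|^2+2K\max\{\|y\|,\epsilon\|z\|\}^2.\tag{2}$$

The case $\epsilon=0$ is the usual *2-smoothness*. It holds with $K=p-1$ in $\ell_p$ for $2\le p<\infty$ (Ball et al, 1994). For $I\subseteq\{1,\dots,n\}$ let $\mathbf x_I$ be $\mathbf x$ with its components outside $I$ set to zero.

**Theorem 4.** *Let $B$ be $(K,\epsilon)$-smooth. Let $F=\lambda_d$, or more generally let $F:\mathbb B^n\to\mathbb R$ satisfy*

$$|F(\mathbf x)-F(\mathbf y)|\le\max\{\lambda_{\max}(\mathbf x_I),\lambda_{\max}(\mathbf y_I)\}\tag{3}$$

*whenever $\mathbf x$ and $\mathbf y$ agree outside $I$. Then for $t>0$*

$$\Pr\{\pm(F-\mathbb EF)>400(K+t)\}\le\exp\left(\frac{-t^2}{16(\mathbb E\lambda_{\max}+nK^4\epsilon^4)+2t}\right).$$

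With $K=1$ and $\epsilon=0$ this restores (1) up to absolute constants. It also covers every function that is 1-Lipschitz in the operator norm of $\sum x_i\otimes x_i$. The proof combines a coupling of Marton (1996) with a new estimate for random restrictions of an operator, in the line of Bourgain (1989) and Talagrand (1995). That estimate allows unequal selection probabilities and contains no logarithm.

The threshold at $p=2$ reflects Rademacher type. Write $\sigma(B,L)=\sup_n\sigma_n(B,L)$.

**Corollary 5.** *Let $L\ge1$.*

*(i) If $B$ has an equivalent 2-smooth norm, then $\sigma(B,L)\le C_B\sqrt L$.*

*(ii) If $B$ fails type $q$ for some $q<2$, then $\sigma(B,L)\ge cL$.*

*(iii) If $B$ fails type 2, then $\sigma(\ell_2(B),L)\ge cL$.*

A Banach lattice of type 2 has an equivalent 2-smooth norm (Lindenstrauss and Tzafriri, 1979, Section 1.f), and 2-smoothness passes to $\ell_2(B)$. For a lattice $B$, therefore, $\sigma(\ell_2(B),L)=O(\sqrt L)$ if and only if $B$ has type 2. We do not decide whether type 2 suffices in general, or whether $\theta$ is the best exponent for a fixed $p$.

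## 2. Proofs

After two lemmas we construct the examples. We then prove Theorem 4 and derive the remaining statements.

**Lemma 6.** *In every Banach space $\lambda_d$ satisfies (3), and $D\lambda_{\max}\le\lambda_{\max}$.*

*Proof.* Suppose $\mathbf x,\mathbf y$ agree outside $I$, and let $P$ be the coordinate projection onto the complement of $I$. For any $R$ of rank less than $d$,

$$T_{\mathbf x}-RP=(T_{\mathbf y}-R)P+T_{\mathbf x_I}(1-P).$$

By Cauchy–Schwarz, $\|T_{\mathbf x}-RP\|^2\le\|T_{\mathbf y}-R\|^2+\lambda_{\max}(\mathbf x_I)$. Take the infimum over $R$, then exchange $\mathbf x$ and $\mathbf y$, to get (3).

By duality,

$$\lambda_{\max}(\mathbf x)=\max_{u\in B^*,\,\|u\|\le1}\sum_i\langle u,x_i\rangle^2.\tag{4}$$

If $u$ is a maximizer, changing $x_k$ lowers the maximum by at most $\langle u,x_k\rangle^2\le1$. Hence $D\lambda_{\max}\le\sum_k\langle u,x_k\rangle^4\le\lambda_{\max}$. □

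The next lemma turns fluctuations of the rank into fluctuations of an eigenvalue. Call a unit vector $a\in\mathbb R^n$ *$k$-flat* if $\max_ia_i^2\le1/k$.

**Lemma 7.** *Let $d=\lfloor n/2\rfloor+1$, $k=\lceil\sqrt n/6\rceil$, $b>0$ and $\mathbf z\in\mathbb B^n$. Suppose that every $k$-dimensional subspace of $\mathbb R^n$ contains a unit vector $a$ with $\|T_{\mathbf z}a\|^2\ge b$. Let $\mathbf X=\mathbf z_I$ for a uniformly random subset $I$. Then $\lambda_{\max}(\mathbf X)\le\lambda_{\max}(\mathbf z)$ and*

$$\Pr\{\lambda_d=0\}\ge1/2,\qquad\Pr\{\lambda_d\ge b\}\ge1/4,\qquad\operatorname{Var}\lambda_d\ge b^2/8 .$$

*The hypothesis holds if $\|T_{\mathbf z}a\|^2\ge b$ for every $k$-flat $a$.*

*Proof.* The bound on $\lambda_{\max}$ follows from (4). With probability at least $1/2$ we have $\#I<d$, and then $\lambda_d=0$.

The largest atom $\mu$ of $\#I$ satisfies $\mu\le\min\{1/2,n^{-1/2}\}$. Either $k=1$ or $k-1/2\le3(k-1)/2\le\sqrt n/4$, so

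$$\Pr\{\#I\ge d+k-1\}\ge1/2-(k-1/2)\mu\ge1/4 .$$

On this event every subspace of codimension less than $d$ meets $\mathbb R^I$ in dimension at least $k$, whence $\lambda_d\ge b$. The variance bound follows by comparing two independent copies.

The last assertion is the extreme point argument used by Pietsch (1974). If $\dim V=k$, an extreme point of $V\cap[-1,1]^n$ has at least $k$ coordinates of modulus one. Otherwise it could be moved in both directions along a nonzero vector of $V$ vanishing on those coordinates. Its normalization is therefore $k$-flat. □

We will use the following consequence of Hölder's inequality:

$$(\mathbb E|f|)^2\ge(\mathbb Ef^2)^3/\mathbb Ef^4.\tag{5}$$

**Proof of Theorem 2, lower bound.** First let each $X_i$ equal a fixed unit vector with probability $L/(2n)$, and zero otherwise. Then $\lambda_{\max}$ is binomial with mean $L/2$ and variance at least $L/4$. This gives the term $\sqrt L$.

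For the other term, take $k$ as in Lemma 7. We find $\mathbf z\in\mathbb B^n$ and $\Lambda\ge\kappa/12$ such that

$$\lambda_{\max}(\mathbf z)\le\Lambda,\qquad\|T_{\mathbf z}a\|^2\ge\Lambda/96\quad\text{for every $k$-flat }a.\tag{6}$$

After multiplying $\mathbf z$ by $\min\{1,L/\Lambda\}^{1/2}$, Lemma 7 then gives a standard deviation of at least $c\min\{L,\Lambda\}$. The $z_i$ will be functions on an auxiliary finite probability space, whose $L_p$ space embeds isometrically in $\ell_p$.

*The case $1\le p\le2$.* We use three-valued variables, as in Rosenthal (1970). Let the $z_i$ be independent, equal to $\pm k^{1/p}$ with probability $1/(2k)$ each, and zero otherwise. With $\Lambda=k^{2/p-1}\ge\kappa/6$ we have

$$\|z_i\|_p=1,\qquad\mathbb Ez_i^2=\Lambda,\qquad\mathbb Ez_i^4=k\Lambda^2 .$$

For $|a|=1$ the function $f=T_{\mathbf z}a$ satisfies $\|f\|_p^2\le\mathbb Ef^2=\Lambda$. If $a$ is $k$-flat, then $\mathbb Ef^4\le3\Lambda^2+k\Lambda^2\sum a_i^4\le4\Lambda^2$. By (5), $\|f\|_p^2\ge\|f\|_1^2\ge\Lambda/4$.

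*The case $p=\infty$.* Use the example for $p=1$, since every $\ell_1^N$ embeds isometrically in $\ell_\infty$.

*The case $2<p<\infty$.* Let $m=\lceil p/k\rceil$ and $z_i=m^{-1}\sum_{j\le m}\xi_{ij}$, with independent uniform signs $\xi_{ij}$. Then $\|z_i\|_p\le1$. Khintchine's inequality gives $\lambda_{\max}(\mathbf z)\le\Lambda:=p/m$, and $\Lambda\ge\min\{p,k\}/2\ge\kappa/12$.

If $a$ is $k$-flat, then $f=\sqrt m\,T_{\mathbf z}a$ is a Rademacher sum of variance one whose squared coefficients are at most $1/p$. We bound it from below by the blocking argument of Montgomery-Smith (1990). Put $q=\lfloor p/2\rfloor\ge p/4$. Form $q-1$ blocks of terms, closing each as soon as its variance reaches $1/p$, and let the remaining terms form a last block. Each closed block has variance less than $2/p$, so all the block sums $Y_1,\dots,Y_q$ have variance at least $1/p$.

Since $\mathbb EY_l^4\le3(\mathbb EY_l^2)^2$, inequality (5) gives $\mathbb E|Y_l|\ge(3p)^{-1/2}$. By independence, symmetry and Jensen's inequality,

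$$\mathbb E|f|^p\ge2^{-q}\,\mathbb E\Big(\sum_l|Y_l|\Big)^p\ge2^{-q}\big(q/\sqrt{3p}\big)^p .$$

Thus $\|f\|_p^2\ge q^2/(6p)\ge p/96$, which proves (6).

To obtain identical distributions, extend the rescaled system to $z_1,\dots,z_N$, keeping $k$ fixed. Let each $X_i$ be zero with probability $1/2$, and otherwise $z_j$ for an independent uniform label $j$. Conditionally on the $n$ labels being distinct, $(\lambda_d,\lambda_{\max})$ has the same law as before. This event has probability tending to one as $N\to\infty$, and always $\lambda_{\max}\le n$. For large $N$ the variance bound therefore persists up to a constant, and $\mathbb E\lambda_{\max}\le2L$. Finally divide the vectors by $\sqrt2$. □

**Proof of Theorem 3.** Let $z_1,\dots,z_n$ be the Walsh functions on $n$ points with the uniform probability. They have norm one in $L_p$ and are orthonormal in $L_2$. From $\|f\|_p\le n^{1/2-1/p}\|f\|_2$ we get $\lambda_{\max}(\mathbf z)\le L$.

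We check the hypothesis of Lemma 7 by a standard trace argument. Let $V\subseteq\mathbb R^n$ have dimension $k=\lceil\sqrt n/6\rceil$, and let $f_1,\dots,f_k$ be an $L_2$-orthonormal basis of $T_{\mathbf z}V$. At some point $\omega$ we have $\sum_jf_j(\omega)^2\ge k$. The $L_2$-normalization $f$ of $\sum_jf_j(\omega)f_j$ then satisfies $f(\omega)^2\ge k$, so

$$\|f\|_p^2\ge kn^{-2/p}\ge n^{1/2-2/p}/6=L^{\theta/2}/6 .$$

Lemma 7 now gives the two probability bounds. They imply $\mathbb E\lambda_d\ge L^{\theta/2}/24$ and $\operatorname{Var}\lambda_d\ge(\mathbb E\lambda_d)^2/2$. Hence $(1+\mathbb E\lambda_d+L^\vartheta)/\operatorname{Var}\lambda_d\to0$ as $n\to\infty$. □

We turn to the upper bound. For $\delta\in[0,1]^n$, a *$\delta$-random set* contains each $i$ independently with probability $\delta_i$. For $\xi\in\{-1,1\}^n$ let $\xi^I$ be $\xi$ with the signs in $I$ reversed. The next lemma uses the coupling of Marton (1996). What matters here is that, given one of the two coupled points, the disagreements are independent.

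**Lemma 8.** *Let $\phi:\{-1,1\}^n\to\mathbb R$ and $\alpha,\gamma\ge0$. Suppose that $\phi(\xi)-\mathbb E\phi(\xi^I)\le\alpha+\gamma|\delta|$ for all $\xi$ and $\delta$, where $I$ is $\delta$-random. Then under the uniform measure, for $\beta>0$,*

$$\ln\mathbb Ee^{\beta(\phi-\mathbb E\phi)}\le\alpha\beta+\gamma^2\beta^2/4 .$$

*Proof.* Let $\nu$ have density proportional to $e^{\beta\phi}$, and let $H$ be its relative entropy with respect to the uniform measure. Draw $\xi$ from $\nu$ and put

$$b_i=\mathbb E_\nu[\xi_i\mid\xi_1,\dots,\xi_{i-1}],\qquad\delta_i=\frac{(b_i\xi_i)_+}{1+|b_i|}.$$

Let $I=\{i:U_i<\delta_i\}$, where the $U_i$ are uniform on $[0,1]$ and independent of each other and of $\xi$. Given $\xi$, the set $I$ is $\delta$-random.

Given $(\xi_j,U_j)_{j<i}$, the $i$-th coordinate of $\xi^I$ equals the sign of $b_i$ with probability $\frac{1+|b_i|}2\cdot\frac1{1+|b_i|}=\frac12$, where the sign of zero is taken to be $1$. So $\xi^I$ is uniform. Also $\mathbb E\delta_i^2\le\mathbb Eb_i^2/2$, and Pinsker's inequality with the chain rule gives $\mathbb E|\delta|^2\le H$. Therefore

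$$\ln\mathbb Ee^{\beta(\phi-\mathbb E\phi)}=\beta(\mathbb E_\nu\phi-\mathbb E\phi)-H\le\alpha\beta+\beta\gamma\sqrt H-H\le\alpha\beta+\gamma^2\beta^2/4 .\qquad\square$$

The main step is the following restriction estimate. We approximate a functional by perceptron updates (compare Grove et al, 2001) and sum over all possible records of the updates, as in the container argument of Kleitman and Winston (1982).

**Proposition 9.** *Let $B$ be $(K,\epsilon)$-smooth, let $L>0$, and let $\mathbf x\in\mathbb B^n$ satisfy $\lambda_{\max}(\mathbf x)\le L$. If $I$ is $\delta$-random, then*

$$\mathbb E\lambda_{\max}(\mathbf x_I)\le48K+250\,|\delta|\sqrt{L+nK^4\epsilon^4}.$$

*Proof.* We may assume that all $\delta_i>0$. Put

$$\rho=|\delta|\sqrt L,\qquad\tau=\frac{|\delta|}{\sqrt L},\qquad w_i=1+\tfrac12\ln\max\{1,\tau/\delta_i\},\qquad\eta_{s,i}=\sqrt{2^{-s}w_i}$$

for $s=0,1,2,\dots$, and write $w(A)=\sum_{i\in A}w_i$.

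For each $z\in B$ fix $Jz\in B^*$ with $\|Jz\|=\|z\|$ and $\langle Jz,z\rangle=\|z\|^2$. Since $\|z-y\|^2\ge\|z\|^2-2\langle Jz,y\rangle$, condition (2) gives

$$\|z+y\|^2\le\|z\|^2+2\langle Jz,y\rangle+2K\max\{\|y\|,\epsilon\|z\|\}^2.\tag{7}$$

*Step 1: a sum over records.* A record of level $s$ is an integer array $m=(m_{r,i})$ with $0\le r\le s$ and $1\le i\le n$. Define

$$z(m)=\frac1{4K}\sum_{r,i}m_{r,i}\eta_{r,i}x_i,\qquad\operatorname{len}(m)=\sum_{r,i}|m_{r,i}|w_i,$$

$$S(m)=\{i:m_{r,i}\ne0\text{ for some }r\},\qquad Q(m)=\{i:|\langle Jz(m),x_i\rangle|\ge\eta_{s,i}/2\}.$$

Let $\mathcal M_s$ be the set of records of level $s$ with $\|z(m)\|\le2$. None of these objects depends on $I$. Set

$$Z_s=\sum_{m\in\mathcal M_s}1\{S(m)\subseteq I\}\exp\Big(w\big((I\cap Q(m))\setminus S(m)\big)-2\operatorname{len}(m)\Big).$$

The zero record shows that $Z_s\ge1$.

For $m\in\mathcal M_s$, formula (4) gives $\sum_i\langle Jz(m),x_i\rangle^2\le4L$. As $w_i\ge1$, the set $Q=Q(m)$ has at most $16\cdot2^sL$ elements. We have $\delta_ie^{w_i}\le e(\delta_i+\sqrt{\tau\delta_i})$, so by Hölder's inequality

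$$\sum_{i\in Q}\delta_ie^{w_i}\le e\left(|\delta|(\#Q)^{1/2}+\sqrt{\tau|\delta|}\,(\#Q)^{3/4}\right)\le e\left(4\cdot2^{s/2}+8\cdot2^{3s/4}\right)\rho\le33\cdot2^{3s/4}\rho .$$

By independence, the term of $Z_s$ indexed by $m$ has expectation at most

$$\exp(33\cdot2^{3s/4}\rho)\ e^{-2\operatorname{len}(m)}\prod_{i\in S(m)}\delta_i .$$

Now put

$$h_i=\sum_{j\in\mathbb Z\setminus\{0\}}e^{-2|j|w_i}=\frac2{e^{2w_i}-1}\le\frac13\min\{1,\delta_i/\tau\}.$$

Summing over all records of level $s$, and using $\sum_i\delta_i^2/\tau=\rho$, we get

$$\sum_me^{-2\operatorname{len}(m)}\prod_{i\in S(m)}\delta_i=\prod_i\Big(1+\delta_i\big((1+h_i)^{s+1}-1\big)\Big)\le\exp\left(\frac{s+1}3\Big(\frac43\Big)^s\rho\right).$$

Jensen's inequality now yields

$$\sum_s2^{-s}\,\mathbb E\ln Z_s\le\rho\sum_s\left(33\cdot2^{-s/4}+\frac{s+1}3\Big(\frac23\Big)^s\right)\le211\rho.\tag{8}$$

*Step 2: the records of a functional.* Fix $I$ and $u\in B^*$ with $\|u\|\le1$. Let $I_s=\{i\in I:\eta_{s,i}\ge8K\epsilon\}$. Starting from $z=0$, perform rounds $s=0,1,\dots$ in succession. In round $s$, as long as some $i\in I_s$ satisfies

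$$|\langle u-Jz,x_i\rangle|\ge\eta_{s,i}/2,$$

add to $z$ the vector $y=\pm\eta_{s,i}x_i/(4K)$, with the sign of $\langle u-Jz,x_i\rangle$.

The function $\Phi(z)=\|z\|^2-2\langle u,z\rangle$ vanishes at zero and is at least $-1$. Moreover $\Phi(z)\le0$ implies $\|z\|\le2$. For an update from such a point, both $\|y\|$ and $\epsilon\|z\|$ are at most $\eta_{s,i}/(4K)$. So by (7)

$$\Phi(z+y)\le\Phi(z)-2\langle u-Jz,y\rangle+\frac{\eta_{s,i}^2}{8K}\le\Phi(z)-\frac{\eta_{s,i}^2}{8K}.$$

By induction $\|z\|\le2$ throughout, and the sum of $\eta_{s,i}^2$ over all updates in all rounds is at most $8K$. In particular every round ends.

Let $m^s$ be the record of level $s$ whose $(r,i)$ entry is the sum of the signs used with index $i$ in round $r$. Then $z(m^s)$ is the point reached after round $s$. Hence $m^s\in\mathcal M_s$ and $S(m^s)\subseteq I$. An update with index $i$ in round $r$ contributes at most $w_i$ to $\operatorname{len}(m^s)$ for each $s\ge r$. Since $\sum_{s\ge r}2^{-s}w_i=2\eta_{r,i}^2$,

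$$\sum_s2^{-s}\operatorname{len}(m^s)\le16K.\tag{9}$$

*Step 3: summing the levels.* Let $A_s=\{i\in I_s:|\langle u,x_i\rangle|\ge\eta_{s,i}\}$. The stopping rule gives $A_s\subseteq I\cap Q(m^s)$. Keeping only the term $m^s$ in $Z_s$, and using $w(S(m^s))\le\operatorname{len}(m^s)$, we obtain

$$w(A_s)\le3\operatorname{len}(m^s)+\ln Z_s.\tag{10}$$

For fixed $i$ the numbers $\eta_{s,i}^2$ start at $w_i\ge1\ge\langle u,x_i\rangle^2$ and are halved at each step. Those not exceeding $\langle u,x_i\rangle^2$ therefore sum to at least $\langle u,x_i\rangle^2$. Those below $64K^2\epsilon^2$ sum to at most $128K^2\epsilon^2$. With (9) and (10) this gives

$$\sum_{i\in I}\langle u,x_i\rangle^2\le128K^2\epsilon^2\,\#I+\sum_s2^{-s}w(A_s)\le128K^2\epsilon^2\,\#I+48K+\sum_s2^{-s}\ln Z_s .$$

The right side does not depend on $u$, so it bounds $\lambda_{\max}(\mathbf x_I)$. Take expectations, using (8) and $\mathbb E\,\#I\le|\delta|\sqrt n$. Cauchy–Schwarz and $211^2+128^2\le250^2$ finish the proof. □

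**Proof of Theorem 4.** By Lemma 6 it suffices to treat $F$ satisfying (3). Let $\mathbf X'$ be an independent copy of $\mathbf X$. Put $G=\lambda_{\max}(\mathbf X)+nK^4\epsilon^4$, and define $G'$ likewise. For $\xi\in\{-1,1\}^n$ let $\mathbf X^\xi$ have $i$-th component $X_i$ if $\xi_i=1$, and $X_i'$ otherwise.

Condition on $(\mathbf X,\mathbf X')$ and consider the odd function $\phi(\xi)=F(\mathbf X^\xi)-F(\mathbf X^{-\xi})$. By (3) and (4),

$$\phi(\xi)-\phi(\xi^I)\le2\lambda_{\max}(\mathbf X_I)+2\lambda_{\max}(\mathbf X'_I).$$

Proposition 9 shows that Lemma 8 applies with $\alpha=192K$ and $\gamma=500(\sqrt G+\sqrt{G'})$. Note that $\gamma^2/4\le400^2(G+G')$.

Without the conditioning, $\phi(\xi)$ has the law of $F(\mathbf X)-F(\mathbf X')$. For $0<\beta\le1$, Jensen's inequality, Lemma 8, and Theorem 1 applied to $\lambda_{\max}$ give in turn

$$\mathbb Ee^{\beta(F-\mathbb EF)/400}\le\mathbb Ee^{\beta\phi/400}\le e^{\beta K}\big(\mathbb Ee^{\beta^2G}\big)^2\le\exp\left(\beta K+4\beta^2\,\mathbb EG\right).$$

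Markov's inequality with $\beta=t/(8\mathbb EG+t)$ bounds the upper tail by $e^{-\beta t/2}$, as claimed. For the lower tail replace $F$ by $-F$. □

**Proof of Theorem 2, upper bound.** Integrating Theorem 4 shows that in a $(K,\epsilon)$-smooth space

$$\sigma_n(B,L)\le C\left(\sqrt L+K+K^2\epsilon^2\sqrt n\right).\tag{11}$$

For $2<p<\infty$ this is at most $C(\sqrt L+p)$.

For $1\le p\le2$ write $a_\pm=\|z\pm y\|$. Clarkson's inequality gives $a_+^p+a_-^p\le2(\|z\|^p+\|y\|^p)$. Also $|a_+-a_-|\le2\|y\|$, so

$$\frac{a_+^2+a_-^2}2\le\Big(\frac{a_++a_-}2\Big)^2+\|y\|^2\le(\|z\|^p+\|y\|^p)^{2/p}+\|y\|^2\le\|z\|^2+2\|z\|^{2-p}\|y\|^p+3\|y\|^2 .$$

The last step uses $(s+t)^r\le s^r+2(s^{r-1}+t^{r-1})t$ for $s,t\ge0$ and $1\le r\le2$. Hence $\ell_p$ is $(5\epsilon^{p-2},\epsilon)$-smooth for $0<\epsilon\le1$. Choosing $\epsilon=n^{-1/(2p)}$ gives $K=5\kappa$ and $K^2\epsilon^2\sqrt n=5K$, so (11) is at most $C(\sqrt L+\kappa)$.

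For $p=1$ this argument uses only the triangle inequality. It therefore gives $C(\sqrt L+\sqrt n)$ in every Banach space. Altogether $\sigma_n(\ell_p,L)\le C(\sqrt L+\kappa)$ for all $p$.

Finally, the Efron–Stein inequality and Lemma 6 give $\operatorname{Var}\lambda_{\max}\le\mathbb ED\lambda_{\max}\le L$. Thus $\operatorname{Var}\lambda_d\le\mathbb E\lambda_{\max}^2\le2L^2$. Take the smaller of the two bounds. □

**Proof of Corollary 5.** (i) Let $\|\cdot\|'$ be 2-smooth with $\|\cdot\|'\le\|\cdot\|\le A\|\cdot\|'$. By the proof of Lemma 6, the function $\lambda_d/A^2$, computed in the original norm, satisfies (3) for the new norm. The new norm enlarges the unit ball and decreases $\lambda_{\max}$, so the claim follows by integrating Theorem 4.

(ii) Let $p<2$ be the supremum of the types of $B$. By the theorem of Maurey and Pisier (1976), for each $N$ there is a linear map $U:\ell_p^N\to B$ with $\|x\|/2\le\|Ux\|\le\|x\|$. Apply $U$ to the vectors in (6), with $n$ so large that $\Lambda\ge L$. Then rescale and use Lemma 7.

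(iii) For a finite-dimensional $V\subseteq B$, let $\Lambda<\infty$ be the least constant such that $\mathbb E\|\sum\xi_jy_j\|^2\le\Lambda\sum\|y_j\|^2$ for all finite families in $V$, with independent uniform signs $\xi_j$. Since $B$ fails type 2, we can choose $V$ with $\Lambda\ge L$. Choose nonzero $y_j\in V$ with $\sum\|y_j\|^2=1$ and $\mathbb E\|\sum\xi_jy_j\|^2\ge\Lambda/2$.

Let $z_1,\dots,z_n$ be independent, taking the values $\pm y_j/\|y_j\|$ with probability $\|y_j\|^2/2$ each. They are unit vectors of $L_2(\Omega;V)$ for a finite $\Omega$, and this space embeds isometrically in $\ell_2(B)$. By symmetry and the definition of $\Lambda$, we have $\lambda_{\max}(\mathbf z)\le\Lambda$.

Along any sequence of unit vectors $a$ with $\max|a_i|\to0$, Lindeberg's theorem shows that $\sum a_iz_i$ converges in law to $\sum g_jy_j$, with independent standard Gaussian $g_j$. By Jensen's inequality

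$$\mathbb E\Big\|\sum g_jy_j\Big\|^2\ge\frac2\pi\,\mathbb E\Big\|\sum\xi_jy_j\Big\|^2\ge\frac\Lambda\pi .$$

Second moments are lower semicontinuous under convergence in law. So for large $n$ every $\lceil\sqrt n/6\rceil$-flat $a$ satisfies $\|T_{\mathbf z}a\|^2\ge\Lambda/4$. Rescale and apply Lemma 7. □

## References

N. Alon, M. Krivelevich, V. H. Vu, 2002. On the concentration of eigenvalues of random symmetric matrices. *Israel Journal of Mathematics* 131: 259–267.

K. Ball, E. A. Carlen, E. H. Lieb, 1994. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae* 115: 463–482.

J. Bourgain, 1989. Bounded orthogonal systems and the Λ(p)-set problem. *Acta Mathematica* 162: 227–245.

A. J. Grove, N. Littlestone, D. Schuurmans, 2001. General convergence results for linear discriminant updates. *Machine Learning* 43: 173–210.

O. Guédon, S. Mendelson, A. Pajor, N. Tomczak-Jaegermann, 2008. Majorizing measures and proportional subsets of bounded orthonormal systems. *Revista Matemática Iberoamericana* 24: 1075–1095.

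D. J. Kleitman, K. J. Winston, 1982. On the number of graphs without 4-cycles. *Discrete Mathematics* 41: 167–172.

J. Lindenstrauss, L. Tzafriri, 1979. *Classical Banach Spaces II*. Springer, Berlin.

K. Marton, 1996. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis* 6: 556–571.

A. Maurer, 2006. Concentration inequalities for functions of independent variables. *Random Structures and Algorithms* 29: 121–138.

A. Maurer, 2010. Dominated concentration. *Statistics and Probability Letters* 80: 683–689.

B. Maurey, G. Pisier, 1976. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Mathematica* 58: 45–90.

M. W. Meckes, 2004. Concentration of norms and eigenvalues of random matrices. *Journal of Functional Analysis* 211: 508–524.

S. J. Montgomery-Smith, 1990. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society* 109: 517–522.

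A. Pietsch, 1974. s-Numbers of operators in Banach spaces. *Studia Mathematica* 51: 201–223.

H. P. Rosenthal, 1970. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics* 8: 273–303.

J. Shawe-Taylor, C. K. I. Williams, N. Cristianini, J. Kandola, 2005. On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Transactions on Information Theory* 51: 2510–2522.

M. Talagrand, 1995. Sections of smooth convex bodies via majorizing measures. *Acta Mathematica* 175: 273–300.
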